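\documentclass{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem*{questions}{Questions}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\detp}{{\det}_{+}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title[One Persistence Curve Suffices]{One Persistence Curve Suffices: Recovering the Even Spectral Moments of a Smooth Isotropic Gaussian Texture}
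\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A persistence curve compresses a persistence diagram into a function of one variable, and such curves classify textures well in experiments. We ask how much they retain about the texture. Our textures are smooth stationary isotropic Gaussian fields on $\R^n$, $n\ge2$, with covariance tending to zero, observed on growing windows. Their limiting Euler characteristic curve depends on the spectrum through two moments only. First, we prove that among textures whose covariance is non-increasing in the distance, the limiting $0$-dimensional Betti curve determines the mean and \emph{every} even spectral moment. It thus determines the law of the field whenever these moments determine the spectrum, for instance when the covariance is analytic. Second, we show that a truncated Betti curve, which counts only recently born components, does the same without the monotonicity assumption. Finally, among textures with non-increasing analytic covariance, the normalized Betti and Betti entropy curves of Chung and Lawson determine the law exactly up to dilation.
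\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

In applications of persistent homology, a persistence diagram is usually replaced by a simpler summary before any learning takes place. Chung and Lawson \cite{CL} organized many such summaries into the framework of \emph{persistence curves}, whose basic member is the Betti curve. They found that these curves classify image textures well, and the Betti curve scored above the Euler characteristic curve on each of their three texture databases. This happens although many diagrams share one Betti curve \cite{ABCDG}. Their closing questions ask for sufficiency results in the spirit of \cite{TMB} and for a principled way to select curves. A basic issue underlies both: \emph{which textures can a single curve tell apart?}

We study this question for isotropic Gaussian random fields, a standard model in texture analysis and in cosmology. For the Euler characteristic curve the answer is classical: it depends on the power spectrum only through the variances of the field and of its gradient \cite{AT}. Simulations by Park et al.\ \cite{Park} and Pranav et al.\ \cite{Pranav} show that the shape of the Betti curves does change with the spectrum, and \cite{TF} measures numerically the Fisher information of topological summaries about a two-parameter spectrum. Rigorous information is harder to obtain, because Betti numbers are not integrals of local quantities. The mean number of components per unit volume exists \cite{NS,BMM}, but no closed formula is known for it. Gayet \cite{Gayet} found its asymptotics at the end of the filtration where the set is sparse, and there it agrees with the Euler characteristic up to an exponentially small relative error. We know of no published result that recovers an unknown spectrum from a Betti curve.

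Our main contribution is such a result. Consider smooth stationary isotropic Gaussian fields on $\R^n$, $n\ge 2$, with covariance tending to zero, and their curves in the limit of a large window.
\begin{itemize}
\item Among fields whose covariance is non-increasing in the distance, the $0$-dimensional Betti curve determines the mean and all even spectral moments.
\item Among all these fields, the same holds for the persistence curve that counts the components of age less than $L$, for any one fixed finite $L>0$.
\end{itemize}
When the moments determine the spectrum, as they do for analytic covariances, one curve therefore determines the law of the field. Both statements fail for $n=1$.

The information sits at the dense end of the filtration. At a high level $u$, almost every component counted by the curve is a small crater in a flat summit, of width about $u^{-1}$ and depth about $u^{-3}$. It dies at the lowest pass on its rim, so its death value is a minimum of nearly Gaussian variables. Such a minimum responds monotonically to the covariance. Consequently the first spectral moment in which two fields differ leaves a trace of definite sign, and we bound this trace from below.

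Several ideas in the proof come from earlier work. The monotonicity is that of Slepian's inequality \cite{Slepian}, and we smooth the minimum as in \cite{Chatterjee}. Interpolation formulas for topological functionals, in terms of pairs of pivotal points, appear in \cite{BMR,BMM2}. Adler and Samorodnitsky \cite{AS} studied holes in high peaks on the large deviation scale, using a dual problem for measures. In one dimension, flat summits govern the second term in the tail of the maximum \cite{ABW}. A monotone covariance is also what localizes the error in the Euler characteristic heuristic in \cite{TTA}.

Section~\ref{sec:background} recalls persistence curves and the Gaussian tools we need. Section~\ref{sec:curves} defines the limiting curves and states the main result, Theorem~\ref{thm:main}. Section~\ref{sec:analysis} analyzes the two tails of a curve, and Section~\ref{sec:moments} extracts the moments from them. Section~\ref{sec:applications} treats normalized curves, blur, unknown contrast and classification, and describes the limitations of the result. Section~\ref{sec:conclusion} lists open questions.

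\section{Background}\label{sec:background}

Given a persistence diagram $D$ and a weight $\psi$, the \textbf{persistence curve} with the sum statistic \cite{CL} is
\[
P(D,\psi,\Sigma)(u)=\sum_{(b,d)\in D,\ b\le u<d}\psi(b,d,u).
\]
We use only $0$-dimensional diagrams of sublevel set filtrations, and we keep the infinite bar. By the elder rule, the points with $b\le u<d$ correspond to the components of the sublevel set at $u$, and $b$ is the minimum of the function on the component.

\begin{definition}
A \textbf{texture} is a stationary Gaussian field $f$ on $\R^n$, $n\ge2$, with any constant mean and with covariance $K(x)=\int e^{i\xi\cdot x}\mu(d\xi)$. We require that $\mu$ is nonzero and rotation invariant, that $\mu(\{0\})=0$, and that the \textbf{even spectral moments}
\[
\lambda_{2j}=\int|\xi|^{2j}\mu(d\xi),\qquad j=0,1,2,\dots,
\]
are finite. The texture is \textbf{monotone} if $K(x)$ is a non-increasing function of $|x|$. It is \textbf{determinate} if no other such $\mu$ has the same even moments.
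\end{definition}

A texture has $C^\infty$ sample paths. Its covariance tends to zero at infinity, so it is ergodic. The Taylor series of $K$ at the origin is
\begin{equation}\label{eq:taylor}
\sum_{j\ge0}(-1)^ja_{n,j}\lambda_{2j}|x|^{2j},\qquad a_{n,j}>0,
\end{equation}
where $a_{n,j}$ depends only on $n$ and $j$. If $K$ is real analytic, then $\int\cosh(a|\xi|)\,d\mu<\infty$ for some $a>0$. This integral depends only on the even moments, so any covariance with the same moments is analytic and equals $K$. Thus textures with analytic covariance are determinate.

We use three standard facts about Gaussian fields. Put $I_R=[-R/2,R/2]^n$, and let $B_r$ be the closed ball of radius $r$ about the origin.

\smallskip
\noindent\textbf{Kac--Rice formula} \cite[Theorems 6.2 and 6.4, Proposition 6.5]{AW}. Let each coordinate of $V:\R^n\to\R^n$ be $f$ or a partial derivative of $f$, and suppose $V(0)$ has a density $\varrho_V$. For Borel $\Psi\ge0$ on $C^\infty(\R^n)$,
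\begin{equation}\label{eq:KR}
\E\sum_{x\in I_1,\ V(x)=v}\Psi(f(x+\cdot))=\varrho_V(v)\,\E\big[\,|\det\nabla V(0)|\,\Psi(f)\mid V(0)=v\big].
\end{equation}
The formula is usually stated for continuous weights. It extends to Borel weights because both sides are integrals of $\Psi$ against finite measures.

\smallskip
\noindent\textbf{Large deviations} \cite[Section 3.4]{DS}. Let $Y$ be a centered Gaussian element of a separable Banach space. Then $\Pb(\|Y\|>x)\le Ce^{-cx^2}$, with constants depending only on a bound for $\E\|Y\|^2$. If $|\cdot|_Y$ is the Cameron--Martin norm and $\mathcal F$ is closed, then
\begin{equation}\label{eq:LDP}
\limsup_{u\to\infty}u^{-2}\log\Pb(Y/u\in\mathcal F)\le-\tfrac12\inf_{y\in\mathcal F}|y|_Y^2,
\end{equation}
and the infimum is attained when finite. Every continuous linear functional $\ell$ satisfies $\ell(y)^2\le|y|_Y^2\Var\ell(Y)$ when $|y|_Y<\infty$.

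\smallskip
\noindent\textbf{Interpolation.} Let $f_0,f_1$ be independent centered Gaussian elements of a separable Hilbert space, and let $f_t=\sqrt{1-t}\,f_0+\sqrt t\,f_1$. With primes denoting Fr\'echet derivatives, set
\begin{align*}
\cL\Phi(g)&=\tfrac12\E\,\Phi''(g)[f_1,f_1]-\tfrac12\E\,\Phi''(g)[f_0,f_0],\\
\Gamma(\Phi,\Psi)(g)&=\E\big(\Phi'(g)[f_1]\,\Psi'(g)[f_1]\big)-\E\big(\Phi'(g)[f_0]\,\Psi'(g)[f_0]\big).
\end{align*}
Then $\cL(\Phi\Psi)=\Phi\cL\Psi+\Psi\cL\Phi+\Gamma(\Phi,\Psi)$. If $\Phi_t$, $\partial_t\Phi_t$, $\Phi_t'$ and $\Phi_t''$ are bounded and continuous, Gaussian integration by parts gives, as in the proof of Slepian's inequality \cite[Section 2.2]{AT},
\begin{equation}\label{eq:interp}
\E\Phi_1(f_1)-\E\Phi_0(f_0)=\int_0^1\E\,(\cL\Phi_t+\partial_t\Phi_t)(f_t)\,dt.
\end{equation}

We also use Danskin's theorem \cite{Danskin}. Suppose $m(z,\theta)$ and $\nabla_zm(z,\theta)$ are continuous and $\theta$ ranges over a compact set. Then each one-sided directional derivative of $\min_\theta m(z,\theta)$ is the least of the corresponding derivatives of $m(\cdot,\theta)$ over the minimizers $\theta$.

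\section{Persistence Curves of Gaussian Textures}\label{sec:curves}

\begin{definition}
For $L\in(0,\infty]$, let $\psi_L(b,d,u)=1$ if $b<d$ and $u-b<L$, and let $\psi_L=0$ otherwise. Then $P(D,\psi_\infty,\Sigma)$ is the \textbf{Betti curve}. For finite $L$ we call $P(D,\psi_L,\Sigma)$ the \textbf{truncated Betti curve}.
\end{definition}

To describe the limit of these curves, we mark one point in each component. A point $x$ is a \textbf{root} of $f$ at level $u$ if $f(x)<u$, the component of $\{f\le u\}$ containing $x$ is bounded, and $x$ is the lexicographically first minimizer of $f$ on that component. Define
\[
\beta^L_f(u)=\E\,\#\{x\in I_1: x\text{ is a root at level }u,\ f(x)>u-L\},\qquad\beta_f=\beta_f^\infty .
\]

\begin{proposition}\label{prop:limit}
Let $D_R$ be the diagram of a texture $f$ restricted to $I_R$. For each $u$ and $L$, as $R\to\infty$,
\[
R^{-n}P(D_R,\psi_L,\Sigma)(u)\to\beta_f^L(u)\quad\text{and}\quad R^{-n}\#D_R\to N_f\qquad\text{in }L^1(\Pb).
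\]
Here $\#D_R$ counts off-diagonal points, and $N_f\in(0,\infty)$ is the mean number of local minima per unit volume.
\end{proposition}

\begin{proof}
Almost surely $u$ is not a critical value. Suppose a component of $\{f\le u\}\cap I_R$ meets $\partial I_R$. Minimizing $f$ over its intersection with $\partial I_R$ produces a vertex of $I_R$ or a critical point of $f$ restricted to a proper face. By the Kac--Rice formula on the faces, the mean number of such points is $O(R^{n-1})$.

The other components are bounded components of $\{f\le u\}$. Consider only those with minimum above $u-L$. Their number is at most the number of corresponding roots in $I_R$. It is at least the number of such roots in $I_{R-2\rho}$ whose component has diameter less than $\rho$. Apply the mean ergodic theorem to both bounds and let $\rho\to\infty$. Finally, $\#D_R$ is the number of local minima of $f|_{I_R}$, and the same boundary estimate applies.
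\end{proof}

\begin{theorem}\label{thm:main}
Let $f_0$ and $f_1$ be textures on $\R^n$, $n\ge2$. Assume that
\begin{itemize}
\item[(A1)] $L<\infty$, or
\item[(A2)] $L=\infty$ and both textures are monotone.
\end{itemize}
If $\beta^L_{f_0}(u)=\beta^L_{f_1}(u)$ for all sufficiently large $|u|$, then $f_0$ and $f_1$ have the same mean and the same even spectral moments of every order. If in addition one of them is determinate, they have the same law.
\end{theorem}

\begin{example}
The covariances $e^{-|x|^2/a^2}$ and $(1+|x|^2/a^2)^{-\alpha}$, with $a,\alpha>0$, are monotone and analytic. So are their finite positive combinations. The same holds for the smoothed power laws $\mu(d\xi)=|\xi|^{-\alpha}e^{-a^2|\xi|^2}d\xi$ with $0\le\alpha<n$, whose covariances are mixtures of Gaussian functions. The Betti curve distinguishes each of these textures from every other monotone texture.
\end{example}

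\begin{remark}
For $n=1$, bounded components correspond to downcrossings. By Rice's formula the Betti curve then depends only on the mean, $\lambda_0$ and $\lambda_2$. The truncated curve is not given by this formula, and we make no claim about it for $n=1$; the failure in dimension one mentioned in the introduction is established only for the Betti curve. In every dimension, the limiting Euler characteristic curve depends only on the same three numbers \cite[Theorem 11.7.2]{AT}.
\end{remark}

\section{Analysis of the Curves at Extreme Levels}\label{sec:analysis}

In this section all textures are centered. For a function $g$ defined near the origin, write
\[
b=g(0),\qquad p=\nabla g(0),\qquad H=\nabla^2g(0),
\]
and let $Q$ be the cubic term of its Taylor series. Put $\detp H=\det H$ if $H$ is positive definite, and $\detp H=0$ otherwise. Define
\[
\E_{\min}[\Psi]=(2\pi\lambda_2/n)^{-n/2}\,\E[\detp H\cdot\Psi(f)\mid p=0].
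\]
Roots are local minima, so \eqref{eq:KR} with $V=\nabla f$ gives
\begin{equation}\label{eq:palm}
\beta^L_f(u)=\E_{\min}\big[\mathbf 1\{0\text{ is a root at level }u,\ b>u-L\}\big].
\end{equation}

\subsection{Low levels}
For $L=\infty$ the following asymptotic is known \cite{Gayet}. We include the short proof in order to cover finite $L$.

\begin{lemma}\label{lem:left}
For every centered texture and every $L\in(0,\infty]$, as $u\to-\infty$,
\[
\beta_f^L(u)\sim(2\pi)^{-\frac{n+1}2}\Big(\frac{\lambda_2}{n\lambda_0}\Big)^{n/2}\Big(\frac{|u|}{\sqrt{\lambda_0}}\Big)^{n-1}e^{-u^2/2\lambda_0}.
\]
\end{lemma}

\begin{proof}
Given $b$ and $p=0$, the field is $bK/\lambda_0+Y$, where the law of $Y$ does not depend on $b$. As $b\to-\infty$, the conditional mean of $\detp H$ is therefore asymptotic to $(|b|\lambda_2/n\lambda_0)^n$. The Hessian of $-K$ is positive definite on a small ball. With probability tending to one, $f$ is strictly convex on that ball and exceeds $b+1$ on its boundary. On this event the origin is a root at every level in $(b,b+1]$. Now integrate over $b\in(u-L,u)$ in \eqref{eq:palm}. The range $u-\min(L,1)<b<u$ dominates the Gaussian integral and gives the formula.
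\end{proof}

\subsection{Craters}
The behavior at high levels depends on the two numbers
\[
\gamma=\frac{\lambda_2}{\lambda_4},\qquad\sigma^2=\int(1-\gamma|\xi|^2)^2\mu(d\xi)=\lambda_0-\frac{\lambda_2^2}{\lambda_4}.
\]
We have $\sigma=0$ exactly when $\mu$ is carried by one sphere. In that case $K$ is a Bessel-type function that changes sign, so monotone textures have $\sigma>0$.

From here through Section~\ref{sec:compare}, $f_0$ and $f_1$ are independent centered textures with the same $\lambda_0,\lambda_2,\lambda_4$ and with $\sigma>0$. We write $f=f_t=\sqrt{1-t}f_0+\sqrt tf_1$, which is again a texture, and we often omit $t$. To study one texture, take $f_0$ and $f_1$ with the same law. The level $u$ is large. Positive constants $c,C$ may change from line to line and do not depend on $u$ or $t$. A quantity is \textbf{negligible} if it is $O(\exp(-u^2/2\sigma^2-cu))$.

The variable $Z=b+\gamma\tr H$ has variance $\sigma^2$. It is independent of $(p,H,Q)$, since odd moments of $\mu$ vanish and $\int\xi_i\xi_j(1-\gamma|\xi|^2)\,d\mu=0$. Hence $f-Zh_t$ is independent of $Z$, where
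\begin{equation}\label{eq:h}
h_t=\frac{K+\gamma\Delta K}{\sigma^2}=1-c_t|x|^4+O(|x|^6),\qquad c_t=\frac{\lambda_2\lambda_6-\lambda_4^2}{8n(n+2)\lambda_4\sigma^2}.
\end{equation}
By the Cauchy--Schwarz inequality $c_t>0$, because $\mu$ does not charge the origin and is not carried by one sphere. The function $uh_t$ is the flat summit mentioned in the introduction.

Let $\cH$ be the Sobolev space $H^{n+5}(B_1)$ with norm $\|\cdot\|$. It embeds in $C^4(B_1)$. Let $\|\cdot\|_*$ be the norm of $H^{n+6}(B_1)$. Call $g\in\cH$ \textbf{admissible} if $\|g-uh_t\|<2\eps_0u$. By \eqref{eq:h} we can fix $a>0$, then any sufficiently small $r<\min(1,\sqrt\gamma)$, and then $\eps_0>0$, so that every admissible $g$ satisfies
\begin{equation}\label{eq:adm}
\partial_\theta^4g\le-au\ \text{ on }B_r\text{ for all unit vectors }\theta,\qquad g<g(0)\ \text{ on }\partial B_r.
\end{equation}
For any $g\in\cH$ define
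\[
M(\theta)=\max_{0\le\rho\le r}g(\rho\theta),\qquad d=\min_{|\theta|=1}M(\theta)\ \ge b .
\]
Both are $1$-Lipschitz in $g$ for the supremum norm. An admissible $g$ is a \textbf{crater} if $H$ is positive definite and $d>b$. Craters form an open subset of $\cH$.

\begin{lemma}\label{lem:crater}
Every admissible $g$ satisfies
\begin{equation}\label{eq:depth}
d-b\le|p|r+\tfrac12r^2\max(\lambda_{\min}(H),0),
\end{equation}
where $\lambda_{\min}$ is the least eigenvalue. If $g$ is a crater, the following hold.
\begin{itemize}
\item[(a)] $Z\ge b+2(d-b)-2|p|$.
\item[(b)] On each ray, $\rho\mapsto g(\rho\theta)$ has exactly one local maximum $\rho_\theta$ in $(0,r)$. The point $x_\theta=\rho_\theta\theta$ satisfies $g(x_\theta)=M(\theta)$ and
\[
\partial_\theta^2g(x_\theta)\le-\frac{d-b}{r^2},\qquad\frac{au}{72}|x_\theta|^4\le M(\theta)-b+|p| .
\]
\item[(c)] If $g$ is defined on $\R^n$ and $p=0$, the origin is a root at level $s$ if and only if $b<s<d$.
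\end{itemize}
\end{lemma}

\begin{proof}
Write $g_\theta(\rho)=g(\rho\theta)$. Take a unit eigenvector $\theta$ for $\lambda_{\min}(H)$, with its sign chosen so that $g_\theta'''(0)\le0$. Taylor's formula and \eqref{eq:adm} give \eqref{eq:depth}. Part (a) follows because $\gamma\tr H\ge r^2\lambda_{\min}(H)$.

For (b), note that $g_\theta''$ is strictly concave and positive at $0$. It therefore changes sign at most once, and decreases from then on. So $g_\theta$ has at most one interior local maximum. It has one, with value $M(\theta)$, since $M(\theta)>g_\theta(0)>g_\theta(r)$. By the mean value theorem, $g_\theta'\ge(d-b)/r$ somewhere in $(0,\rho_\theta)$, and then $g_\theta''\le-(d-b)/r^2$ somewhere in $(0,\rho_\theta)$. This bound persists up to $\rho_\theta$. Next, Hermite interpolation of $g_\theta'$ at the nodes $0,0,\rho_\theta$ gives, for $0\le\rho\le\rho_\theta$,
\begin{equation}\label{eq:hermite}
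g_\theta'(\rho)\ge g_\theta'(0)\Big(1-\frac{\rho^2}{\rho_\theta^2}\Big)+g_\theta''(0)\,\rho\Big(1-\frac\rho{\rho_\theta}\Big)+\frac{au}6\rho^2(\rho_\theta-\rho)\ge-|p|+\frac{au}6\rho^2(\rho_\theta-\rho).
\end{equation}
Integrating proves the last inequality in (b).

For (c), the implicit function theorem shows that the points $x_\theta$ form a closed star-shaped hypersurface. On it $g\ge d$. Inside it $g>b$ except at the origin, by \eqref{eq:hermite}. So the origin is a root when $b<s<d$. If $s\ge d$, then $\{g\le s\}$ contains a whole radius of $B_r$, and this radius ends at a point where $g<b$.
\end{proof}

By (b) and the implicit function theorem, $M(\theta)$ is a $C^2$ function of the crater $g$, with
\begin{equation}\label{eq:Mder}
M(\theta)'[v]=v(x_\theta),\qquad M(\theta)''[v,v]=-\frac{(\partial_\theta v(x_\theta))^2}{\partial_\theta^2g(x_\theta)} .
\end{equation}
A point $x_\theta$ with $M(\theta)=d$ is called a \textbf{pass}. Although we defined passes using rays from the origin, they do not depend on this choice of center.

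\begin{lemma}\label{lem:pass}
Let $g\in C^\infty(\R^n)$ be a crater. For all small $x$, the crater $g(x+\cdot)$ has the same value of $d$, and its passes are those of $g$ translated by $-x$. Almost surely, every crater of the form $f(x+\cdot)$, $x\in\R^n$, has exactly one pass.
\end{lemma}

\begin{proof}
At a pass the radial derivative of $g$ vanishes. The tangential derivatives vanish as well, since $\theta$ minimizes $M$. So passes are critical points. The $x$-gradient of $M(\theta)$ for $g(x+\cdot)$ is the gradient of $g$ at the corresponding point of the rim. By Danskin's theorem, all directional derivatives of the locally Lipschitz function $x\mapsto d(g(x+\cdot))$ vanish near $0$. It is therefore constant near $0$.

The same holds, on a common neighborhood, for $g+\tau v$ with $v$ smooth and $\tau$ small. The right derivative of $d$ in $\tau$ at $0$ is the minimum of $v$ over the passes, so this minimum does not depend on the center. Taking $v=|\cdot-y|^2$ for all $y$ proves the first claim.

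Fix $q\in\mathbb Q^n$ and let $v=K(\cdot-q)$. The field $f$ is a nondegenerate Gaussian multiple of $v$ plus an independent field, and $\tau\mapsto d(f+\tau v)$ is Lipschitz. By Fubini's theorem this function is almost surely differentiable at $0$. By Danskin's theorem $v$ is then constant on the set of passes. Thus two passes $y,y'$ satisfy $K(y-q)=K(y'-q)$ for all rational $q$. Since $K$ tends to zero it has no nonzero period, so $y=y'$. This proves uniqueness for all rational centers, and the first claim extends it to all centers.
\end{proof}

The next lemma says that a field with a large value of $Z$ is close to the flat summit.

\begin{lemma}\label{lem:gauss}
There is $\eps_1\in(0,1)$ such that, for each fixed $j\ge0$ and uniformly in $|p|\le1$,
\[
\E\big[(u+\|f\|_*)^j\,\mathbf 1\{Z\ge(1-\eps_1)u,\ \|f-uh_t\|\ge\eps_0u\}\mid p\big]
\]
is negligible.
\end{lemma}

\begin{proof}
Let $\eps_2=\eps_0/(2\max_t\|h_t\|)$ and take $\eps_1\le\eps_2$. On the event in question, either $Z\ge(1+\eps_2)u$, or else $Z\ge(1-\eps_1)u$ and $\|f-Zh_t\|\ge\eps_0u/2$. Given $p$, the last condition is independent of $Z$ and has probability at most $Ce^{-cu^2}$, where $c$ does not depend on $\eps_1$. For small $\eps_1$ the whole event therefore has conditional probability at most $C\exp(-u^2/2\sigma^2-cu^2)$. Apply H\"older's inequality with the exponent of the indicator close to $1$.
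\end{proof}

\subsection{Deep components}
The Betti curve also counts components whose minimum lies far below the level. We now show that they are rare for monotone textures. Monotonicity is needed only for this step and to ensure $\sigma>0$.

\begin{lemma}\label{lem:eigen}
Let $f$ be a monotone texture and $\Omega\subset\R^n$ a nonempty bounded open set. There is a finite signed measure $\nu$ on $\overline\Omega$ such that $\Var\int f\,d\nu<\sigma^2$, and such that $\int g\,d\nu\ge1$ for every continuous $g$ with $g\le1$ in $\Omega$ and $g=1$ on $\partial\Omega$.
\end{lemma}

\begin{proof}
Let $\Lambda>0$ be the first Dirichlet eigenvalue of $\Omega$. Let $\zeta\in H^1_0(\Omega)$ be a nonnegative eigenfunction with $\int\zeta=1$, extended by zero. For a test function $v\ge0$ on $\R^n$, test the eigenvalue equation with $v\min(\zeta/\eps,1)$, drop the nonnegative term containing $|\nabla\zeta|^2$, and let $\eps\to0$. This gives $\int\nabla\zeta\cdot\nabla v\le\Lambda\int\zeta v$. Hence the distribution
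\[
\omega=\zeta+\Lambda^{-1}\Delta\zeta
\]
is nonnegative. It vanishes off $\partial\Omega$ and has total mass $1$, so it is a probability measure on $\partial\Omega$. Note also that $|\hat\zeta(\xi)|<1$ for $\xi\ne0$.

\emph{Case 1: $\gamma\Lambda\ge1$.} Take $\nu=\zeta+\gamma\Delta\zeta=\gamma\Lambda\,\omega-(\gamma\Lambda-1)\zeta$. Then $\int g\,d\nu\ge\gamma\Lambda-(\gamma\Lambda-1)=1$, and
\[
\Var\int f\,d\nu=\int|\hat\zeta(\xi)|^2(1-\gamma|\xi|^2)^2\mu(d\xi)<\sigma^2 .
\]

\emph{Case 2: $\gamma\Lambda<1$.} Take $\nu=\omega$, so that $\int g\,d\nu=1$, and put $\alpha=\sqrt{\gamma\Lambda}<1$. Since $\omega\ge0$ and $K$ is non-increasing,
\[
\Var\int f\,d\omega\le\iint K(\alpha(x-y))\,\omega(dx)\,\omega(dy)=\int|\hat\zeta(\alpha\xi)|^2(1-\gamma|\xi|^2)^2\mu(d\xi)<\sigma^2 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:deep}
For a centered monotone texture, the mean number of roots $x\in I_1$ at level $u$ with $f(x)\le(1-\eps_1)u$ is negligible.
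\end{lemma}

\begin{proof}
Choose an integer $N$ and then $\rho$ so large that $\lambda_0/N+K(x)<\sigma^2$ for $|x|\ge\rho/N$. Let $\mathcal F$ be the set of $g\in C(B_\rho)$ with at least one of the following properties.
\begin{itemize}
\item[(i)] For $j=1,\dots,N$ there is a point $y_j$ with $|y_j|=j\rho/N$ and $g(y_j)\ge1$.
\item[(ii)] Some point where $g\le1-\eps_1$ is not joined to $\partial B_\rho$ by a path in $\{g<1\}$.
\end{itemize}
The set $\mathcal F$ is closed, because a path in $\{g<1\}$ survives small perturbations of $g$ and of its starting point. For each $g\in\mathcal F$ there is a signed measure $\nu$ on $B_\rho$ with
\begin{equation}\label{eq:cert}
\int g\,d\nu\ge1,\qquad\Var\int f\,d\nu<\sigma^2 .
\end{equation}
In case (i) take the uniform measure on the $y_j$. In case (ii) apply Lemma~\ref{lem:eigen} to the component of $\{g<1\}$ containing the given point.

Let $\mathcal C$ be a bounded component of $\{f\le u\}$ with minimum at most $(1-\eps_1)u$. Let $x\in\mathcal C$ maximize the last coordinate. Then $V=(f,\partial_1f,\dots,\partial_{n-1}f)$ equals $(u,0)$ at $x$. We claim that $f(x+\cdot)/u\in\mathcal F$. If $\mathcal C$ lies in the interior of $x+B_\rho$, then (ii) holds. Otherwise $\mathcal C$ meets every sphere about $x$ of positive radius at most $\rho$, but misses its top point. These spheres are connected since $n\ge2$. Each therefore meets $\partial\mathcal C$, where $f=u$, and (i) holds.

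By stationarity, marking each component by such a point instead of its root does not change the mean number per unit volume. By \eqref{eq:KR} and H\"older's inequality, for each $\alpha\in(0,1)$ this mean number is at most
\begin{equation}\label{eq:deepbound}
C_\alpha u^ne^{-u^2/2\lambda_0}\,\Pb(K/\lambda_0+Y/u\in\mathcal F)^\alpha ,
\end{equation}
where $Y$ is $f$ conditioned on $V(0)=0$. Suppose $g=K/\lambda_0+y\in\mathcal F$ with $|y|_Y<\infty$, and let $\ell$ be integration against the measure in \eqref{eq:cert}. Gaussian regression gives $\Var\ell(f)\ge\ell(K)^2/\lambda_0+\Var\ell(Y)$. By the Cauchy--Schwarz inequality,
\[
1\le\ell(g)^2\le\big(\lambda_0^{-1}+|y|_Y^2\big)\Var\ell(f)<\big(\lambda_0^{-1}+|y|_Y^2\big)\sigma^2 .
\]
The infimum of $|y|_Y^2$ over $\mathcal F-K/\lambda_0$ is attained or infinite, so it strictly exceeds $\sigma^{-2}-\lambda_0^{-1}$. By \eqref{eq:LDP}, the bound \eqref{eq:deepbound} is negligible when $\alpha$ is close to $1$.
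\end{proof}

\subsection{Reduction to craters}
Fix a smooth $w:\R\to[0,1]$, supported in $[0,3]$ and equal to $1$ on $[1,2]$. Fix a smooth $\chi:\R\to[0,1]$, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
\[
W(s)=\int_{-\infty}^sw(u(v-u))\,dv,\qquad X_t(g)=\chi\Big(\frac{\|g-uh_t\|^2}{\eps_0^2u^2}\Big).
\]
We compare an average of the curve near level $u$ with a quantity that involves only craters:
\[
\bar\beta_f^L(u)=\int W'(s)\,\beta^L_f(s)\,ds,\qquad A_t(u)=\E_{\min}\big[X_t\,(W(d)-W(b))\big].
\]

\begin{proposition}\label{prop:local}
Fix $t$. If $L<\infty$, or if $L=\infty$ and $f_t$ is monotone, then $\bar\beta^L_{f_t}(u)-A_t(u)$ is negligible.
\end{proposition}

\begin{proof}
By \eqref{eq:palm}, $\bar\beta_f^L(u)=\E_{\min}[S]$, where
\[
S=\int W'(s)\,\mathbf 1\{0\text{ is a root at level }s,\ b>s-L\}\,ds\le 3/u .
\]
Consider $\E_{\min}[(1-X)S]$. The part with $b\ge(1-\eps_1)u$ is negligible by Lemma~\ref{lem:gauss}, since $Z\ge b$ when $H$ is positive definite. The part with $b<(1-\eps_1)u$ vanishes for large $u$ if $L<\infty$. If $L=\infty$ it is negligible by Lemma~\ref{lem:deep}, applied at the levels $s\in[u,u+3/u]$.

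If $X>0$, $p=0$ and $H$ is positive definite, then $f$ is a crater. By Lemma~\ref{lem:crater}(c), $S=W(d)-W(b)$ unless $d>u$ and $d-b>L$. In that exceptional case $Z\ge u+L$, by Lemma~\ref{lem:crater}(a). It contributes at most $Cu^n\Pb(Z\ge u+L)$, which is negligible.
\end{proof}

\section{Recovering the Spectral Moments}\label{sec:moments}

\subsection{Craters with two competing passes}
We first construct a family of craters in which the lowest pass moves from one side of the rim to the other. It supplies both of the lower bounds that we need.

The Gaussian vector $(b,p,H,Q)$ is nondegenerate. Indeed, the support of $\mu$ contains two spheres, so it meets each line through the origin in at least four points. No nonzero polynomial of degree at most $3$ can therefore vanish on it. By Gaussian regression,
\begin{equation}\label{eq:regress}
f=Zh_t+(\text{a linear function of }p,H,Q)+Y,
\end{equation}
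where $Y$ is independent of $(b,p,H,Q)$ and has zero $3$-jet at the origin. The linear map into $\cH$ and $\E\|Y\|^2$ are bounded uniformly in $t$, by compactness.

Write $Q=\tau x_1^3+\tilde Q$, where $\tilde Q$ has no $x_1^3$ term. Let $H_0=\operatorname{diag}(2,4,\dots,4)$, and choose $C_*$ with $\Pb(\|Y\|\le C_*)\ge\frac12$ for all $t$. For small constants $\tau_*,c_*>0$, let $\mathcal A$ be the event
\[
1\le u(b-u)\le\tfrac32,\quad|p|\le u^{-3},\quad|uH-H_0|\le c_*,\quad|\tilde Q|\le c_*,\quad|\tau|\le\tau_*,\quad\|Y\|\le C_* .
\]
Split the unit sphere into $U_\pm=\{\pm\theta_1>\frac12\}$ and $U_0=\{|\theta_1|\le\frac12\}$.

\begin{lemma}\label{lem:box}
One can choose $\tau_*$ and $c_*$ so that, for large $u$, the following hold on $\mathcal A$.
\begin{itemize}
\item[(a)] The field $f$ is a crater, $X=1$, and $W'=1$ on $[b,d]$.
\item[(b)] $c\le u|x_\theta|\le C$ for all $\theta$, and $c\le u^3(d-b)\le C$.
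\item[(c)] $M\ge d+cu^{-3}$ on $U_0$. The same holds on $U_+$ if $\tau=\tau_*$, and on $U_-$ if $\tau=-\tau_*$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $F_\tau(y)=2|y|^2-y_1^2+\tau y_1^3-c_t|y|^4$ and $m_\tau(\theta)=\max_{\rho\ge0}F_\tau(\rho\theta)$. Then $m_0(\theta)=(2-\theta_1^2)^2/4c_t$, whose minimizers are $\pm(1,0,\dots,0)$. So for small $\tau_*$ we have $m_\tau\ge\min m_\tau+c$ on $U_0$ whenever $|\tau|\le\tau_*$. Moreover $m_\tau(\theta)>m_\tau(-\theta)$ if $\tau\theta_1>0$. By compactness, $m_{\pm\tau_*}\ge\min m_{\pm\tau_*}+c$ on $U_\pm$.

On $\mathcal A$ we have $Z=u+O(1/u)$ and $\|f-Zh_t\|\le C$, so $X=1$. By \eqref{eq:h} and Taylor's formula,
\[
u^3\big(f(y/u)-b\big)=F_\tau(y)+O(c_*)+O(1/u)
\]
on bounded sets of $y$. Choose $c_*$ small. Then $H$ is positive definite, and on each ray the left side has a local maximum with $c\le|y|\le C$ and with value as close as we wish to $m_\tau(\theta)$. Thus $f$ is a crater, and by Lemma~\ref{lem:crater}(b) this local maximum is at $y=ux_\theta$. Parts (b) and (c) follow. Finally $[b,d]\subset[u+1/u,u+2/u]$, where $W'=1$.
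\end{proof}

Recall that $Z$ is independent of $(p,H,Q)$. Hence, in the range defining $\mathcal A$, the conditional density of $(b,H,\tilde Q,\tau)$ given $p$ is at least $ce^{-u^2/2\sigma^2}$. The allowed values of $(b,H,\tilde Q)$ have volume at least $cu^{-1-n(n+1)/2}$, and $\det H\ge cu^{-n}$ there. The product of these three lower bounds is a constant multiple of
\begin{equation}\label{eq:Theta}
\Theta(u)=u^{-1-n(n+3)/2}\,e^{-u^2/2\sigma^2}.
\end{equation}

\begin{proposition}\label{prop:rate}
Let $f$ be a centered texture with $\sigma>0$. If $L<\infty$, or if $L=\infty$ and $f$ is monotone, then $u^{-2}\log\bar\beta^L_f(u)\to-1/2\sigma^2$ as $u\to\infty$.
\end{proposition}

\begin{proof}
Restricting to $\mathcal A$ gives $A_t(u)\ge cu^{-3}\Theta(u)$. Wherever the integrand of $A_t(u)$ is nonzero, $Z\ge d\ge u$ by Lemma~\ref{lem:crater}(a). Hence $A_t(u)\le Cu^n\Pb(Z\ge u)$. Apply Proposition~\ref{prop:local}.
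\end{proof}

\subsection{The first moment in which two textures differ}\label{sec:compare}

\begin{theorem}\label{thm:compare}
Let $f_0,f_1$ be centered textures satisfying (A1) or (A2), and let $k\ge3$. Suppose that their moments $\lambda_0,\lambda_2,\dots,\lambda_{2k-2}$ agree and that $(-1)^k(\lambda_{2k}(f_1)-\lambda_{2k}(f_0))>0$. Then $\sigma>0$, and there is $c>0$ such that for every large $u$ some $s\in[u,u+3/u]$ satisfies
\[
\beta^L_{f_1}(s)-\beta^L_{f_0}(s)\ge c\,u^{3-2k-n(n+3)/2}\,e^{-u^2/2\sigma^2}.
\]
\end{theorem}

\begin{proof}
If $\sigma=0$, the two spectral measures would be uniform measures of the same mass on the same sphere. So $\sigma>0$. Let $\kappa=K_1-K_0$. By \eqref{eq:taylor}, we may take $r$ in \eqref{eq:adm} so small that
\begin{equation}\label{eq:kappa}
c|x|^{2k}\le\kappa(x)\le C|x|^6\qquad(|x|\le2r).
\end{equation}
All derivatives of $\kappa$ of order at most $5$ vanish at $0$. In particular $(b,p,H)$ has the same law for $f_0$ and $f_1$. Since $\int W'\le3/u$, Proposition~\ref{prop:local} at $t=0$ and $t=1$ reduces the theorem to
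\begin{equation}\label{eq:goal}
A_1(u)-A_0(u)\ge c\,u^{3-2k}\,\Theta(u).
\end{equation}
We fix a large $u$ and introduce two small parameters $\eps$ and $\eta$. We will send $\eta\to0$ first and $\eps\to0$ afterwards. The constants $c,C$ do not depend on them, and $C_u$ denotes a constant that may also depend on $u$.

\smallskip
\noindent\emph{Step 1: a smooth functional.} Let $\varphi$ be a smooth probability density supported in $B_{\eps^2}$. Let $\vartheta$ be smooth and non-decreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Set
\[
J=\varphi(p)\det H,\qquad G(b,d)=\vartheta\Big(\frac{d-b}\eps\Big)\big(W(d)-W(b)\big).
\]
The function $G$ and its derivatives vanish unless $d\ge u$ and $d-b\ge\eps$. Since $0\le W'\le1$,
\begin{equation}\label{eq:G}
G_d\ge0,\qquad|G|+|G_b|+|G_d|\le C,\qquad|G_{bd}|\le C\eps^{-1}\,\mathbf 1\{d-b\le2\eps\}.
\end{equation}
With $d\theta$ the uniform probability measure on the sphere, define
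\[
d_\eta=-\eta\log\int e^{-M(\theta)/\eta}d\theta,\qquad\pi(d\theta)=e^{(d_\eta-M(\theta))/\eta}d\theta .
\]
Then $\pi$ is a probability measure. Since $M$ is Lipschitz in $\theta$, we have $d_\eta\to d$ uniformly on bounded subsets of $\cH$. Let
\[
\Phi_t=J\,X_t\,G(b,d_\eta).
\]
This functional vanishes outside the closed bounded set where $\|g-uh_t\|\le\sqrt2\,\eps_0u$, $|p|\le\eps^2$ and $d_\eta-b\ge\eps$. On that set $d-b\ge\eps/2>|p|$ for small $\eps$ and $\eta$. By \eqref{eq:depth}, the set therefore consists of craters. By \eqref{eq:Mder} and Lemma~\ref{lem:crater}(b), $\Phi_t$ is $C^2$ with bounded derivatives, so \eqref{eq:interp} applies.

\smallskip
\noindent\emph{Step 2: the derivative in $t$.} Because $(b,p,H)$ has the same law for both fields, $\cL J=0$ and $\Gamma(b,b)=0$. For the same reason, together with stationarity, \eqref{eq:Mder} gives $\cL M(\theta)=0$. Differentiating $d_\eta$ gives
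\[
d_\eta'[v]=\int v(x_\theta)\,d\pi,\qquad d_\eta''[v,v]=\int M(\theta)''[v,v]\,d\pi-\frac1{2\eta}\iint\big(v(x_\theta)-v(x_{\theta'})\big)^2d\pi\,d\pi .
\]
Hence, by \eqref{eq:kappa},
\begin{equation}\label{eq:sign}
\cL d_\eta=\frac1{2\eta}\iint\kappa(x_\theta-x_{\theta'})\,\pi(d\theta)\,\pi(d\theta')\ \ge0 .
\end{equation}
The product and chain rules give $\cL\Phi_t+\partial_t\Phi_t=T_1+T_2+T_3+T_4$, where
\begin{align*}
T_1&=JX\,G_d\,\cL d_\eta,\\
T_2&=JX\Big(G_{bd}\int\kappa(x_\theta)\,d\pi+\tfrac12G_{dd}\iint\kappa(x_\theta-x_{\theta'})\,d\pi\,d\pi\Big),\\
T_3&=J\big(G\,\cL X+G\,\partial_tX+\Gamma(X,G)\big),\\
T_4&=\Gamma(J,XG).
\end{align*}
Here $T_1\ge0$. The other three terms are bounded uniformly in $\eta$. By Lemma~\ref{lem:pass}, if $f$ is a crater then almost surely it has a single pass $x_*$, and the law of $x_\theta$ under $\pi$ tends to the point mass at $x_*$. So $T_2,T_3,T_4$ converge boundedly as $\eta\to0$. Call their limits $T_2^0,T_3^0,T_4^0$.

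\smallskip
\noindent\emph{Step 3: the terms $T_2^0$ and $T_3^0$.} We have $T_2^0=JXG_{bd}\,\kappa(x_*)$. Where this is nonzero, $d-b\le2\eps$, and so $|x_*|^4\le C\eps$ by Lemma~\ref{lem:crater}(b). By \eqref{eq:kappa} and \eqref{eq:G}, $\E|T_2^0|\le C\eps^{1/2}$.

Call a term a \emph{cutoff term} if it is bounded by $C\varphi(p)(u+\|f\|_*)^{n+1}$ and vanishes unless $f$ is a crater with $d\ge u$ and $\|f-uh_t\|\ge\eps_0u$. On its support $Z\ge u-2$, by Lemma~\ref{lem:crater}(a). Since $\E\varphi(p)\le C$, Lemma~\ref{lem:gauss} shows that its expectation is negligible, uniformly in $\eps$. The derivatives $X'$, $X''$ and $\partial_tX$ are bounded by $C$ and vanish when $\|f-uh_t\|<\eps_0u$. By \eqref{eq:G}, $T_3^0$ is therefore a cutoff term.

\smallskip
\noindent\emph{Step 4: the term $T_4^0$.} Up to small errors, this term is the divergence of a stationary vector field. For $x\in\R^n$ such that $f(x+\cdot)$ is a crater, define
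\[
v^x(y)=G\cdot X'\big[\kappa(y-x-\cdot)\big]+X\,G_b\,\kappa(y-x)+X\,G_d\,\kappa(y-x_*).
\]
Here $X$, $X'$, $G$, $G_b$ and $G_d$ are evaluated at $f(x+\cdot)$, and $x_*$ is the pass of this crater in the original coordinates. By the definition of $\Gamma$, we have $T_4^0=J'[v^0]$.

The rows of the cofactor matrix of a Hessian are divergence free, and $H\cof H=(\det H)\mathrm{Id}$. Hence, for every smooth $v$,
\[
J'[v]=\det H\ \nabla\varphi(p)\cdot\nabla v(0)+\varphi(p)\tr\big(\cof H\ \nabla^2v(0)\big)=\dv\big(\varphi(\nabla f)\cof(\nabla^2f)\nabla v\big)(0).
\]
Define $U(x)=\varphi(\nabla f(x))\cof(\nabla^2f(x))\,(\nabla v^x)(x)$ when $f(x+\cdot)$ is a crater, and $U(x)=0$ otherwise. By Lemma~\ref{lem:pass}, $d$ and $x_*$ are locally constant in $x$. So $U$ is smooth on the open set of centers of craters. As in Step 1, it vanishes outside a closed subset of $\R^n$ contained in that open set. Thus $U$ is a smooth, bounded, stationary vector field. For fixed $u$ and $\eps$, its derivative at $x$ is bounded by a constant times $1+\|f(x+\cdot)\|_*$. It follows that $\E\dv U(0)=0$, that is,
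\[
\E T_4^0=-\E\Big[\varphi(p)\sum_{i,j}(\cof H)_{ij}\,\partial_{x_i}\partial_{y_j}v^x(y)\big|_{x=y=0}\Big].
\]
We expand the right side. The summand $XG_b\,\kappa(y-x)$ contributes nothing, since $\kappa$ vanishes to high order at $0$. Every term containing a derivative of $X$ involves only $G$ and its first derivatives, so it is a cutoff term. As $d$ and $x_*$ do not vary with $x$, the only other term comes from differentiating $G_d(f(x),d)$. It equals $XG_{bd}\,p_i\,\partial_j\kappa(-x_*)$, which is at most $C\eps$ in absolute value because $|p|\le\eps^2$. Hence $|\E T_4^0|$ is at most $C_u\eps$ plus a negligible quantity.

\smallskip
\noindent\emph{Step 5: the term $T_1$.} Since $T_1\ge0$, we may restrict to $\mathcal A$. Take $\eps$ so small, depending on $u$, that $\eps^2\le u^{-3}$ and $2\eps<d-b$ on $\mathcal A$. By Lemma~\ref{lem:box}, for small $\eta$ we have $X=G_d=1$ on $\mathcal A$. Also $|x_\theta-x_{\theta'}|\ge c/u$ for $\theta\in U_+$ and $\theta'\in U_-$. By \eqref{eq:kappa} and \eqref{eq:sign},
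\begin{equation}\label{eq:T1}
T_1\ge c\,u^{-2k}\varphi(p)\det H\cdot\eta^{-1}\pi(U_+)\pi(U_-)\qquad\text{on }\mathcal A .
\end{equation}
Fix $(b,p,H,\tilde Q,Y)$ and let $\tau$ run over $[-\tau_*,\tau_*]$. In \eqref{eq:regress}, the function $e=\partial f/\partial\tau$ has $3$-jet $x_1^3$ and is bounded in $\cH$. Hence $|e(x_\theta)|\le Cu^{-3}$. For $q(\tau)=\pi(U_+)$, formula \eqref{eq:Mder} gives
\[
|q'(\tau)|=\eta^{-1}\big|\Cov_\pi\big(\mathbf 1_{U_+},e(x_\theta)\big)\big|\le Cu^{-3}\eta^{-1}q(1-q).
\]
By Lemma~\ref{lem:box}(c), as $\eta\to0$ we have $q(-\tau_*)\to1$ and $q(\tau_*)\to0$, while $\eta^{-1}\pi(U_0)\to0$ uniformly in $\tau$. Therefore
\[
\liminf_{\eta\to0}\int_{-\tau_*}^{\tau_*}\eta^{-1}\pi(U_+)\pi(U_-)\,d\tau\ge cu^3 .
\]
Integrate \eqref{eq:T1} over the remaining variables, using Fatou's lemma and the bounds preceding \eqref{eq:Theta}. This gives $\liminf_{\eta\to0}\E T_1\ge cu^{3-2k}\Theta(u)$ for every $t$.

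\smallskip
\noindent\emph{Step 6: conclusion.} Let $\eta\to0$ in \eqref{eq:interp}. Negligible quantities are $o(u^{3-2k}\Theta(u))$, so Steps 2--5 give
\[
\E\big[JX_1G(b,d)\big](f_1)-\E\big[JX_0G(b,d)\big](f_0)\ge cu^{3-2k}\Theta(u)-C_u\eps^{1/2}.
\]
Both integrands are supported on craters, so $\det H$ may be replaced by $\detp H$. Replacing $G$ by $W(d)-W(b)$ then costs at most $C_u\eps$. The functional $\detp H\cdot X_t\,(W(d)-W(b))$ is bounded and continuous, so its conditional expectation given $p$ is continuous in $p$. As $\eps\to0$, the left side thus tends to $A_1(u)-A_0(u)$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
Adding a constant to a texture translates its curve. By Lemma~\ref{lem:left}, a texture with mean $m$ satisfies
\[
\log\beta^L_f(u)=-\frac{(u-m)^2}{2\lambda_0}+O(\log|u|)\qquad(u\to-\infty).
\]
So $f_0$ and $f_1$ have the same $\lambda_0$ and the same mean, which we subtract. The constant in Lemma~\ref{lem:left} then shows that they have the same $\lambda_2$.

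If a texture has $\sigma=0$, then we are in case (A1), and $f=-\gamma\Delta f\le0$ at every local minimum. Its curve therefore vanishes for $u\ge L$. If $\sigma>0$, Proposition~\ref{prop:rate} shows that the right tail does not vanish and determines $\sigma$. In either case the two textures have the same $\sigma$, and hence the same $\lambda_4=\lambda_2^2/(\lambda_0-\sigma^2)$.

Suppose some even moment differs, and let $\lambda_{2k}$, $k\ge3$, be the first. After exchanging the textures if necessary, Theorem~\ref{thm:compare} gives arbitrarily high levels at which the curves differ. This is a contradiction, so all even moments agree. If one texture is determinate, the spectral measures agree, and so do the laws. \qed

\section{Applications}\label{sec:applications}

\subsection{Normalized and entropy-based curves}
Chung and Lawson \cite{CL} introduced the \textbf{normalized Betti curve}, with weight $1/\#D$, and the \textbf{Betti entropy curve}, with weight $\log(\#D)/\#D$. By Proposition~\ref{prop:limit}, the normalized Betti curve of $D_R$ converges in probability, at each level, to $\mathbf s\beta_f=\beta_f/N_f$. The Betti entropy curve divided by $\log R^n$ has the same limit. The next result says that normalization discards the spatial scale and nothing else.

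\begin{corollary}\label{cor:normalized}
Two monotone determinate textures satisfy $\mathbf s\beta_{f_0}=\mathbf s\beta_{f_1}$ if and only if $f_0$ has the law of $f_1(a\,\cdot)$ for some $a>0$.
\end{corollary}

\begin{proof}
Replacing $f$ by $f(a\,\cdot)$ multiplies both $\beta_f$ and $N_f$ by $a^n$. This proves one direction. Conversely, if the normalized curves agree, take $a^n=N_{f_0}/N_{f_1}$. Then $f_0$ and $f_1(a\,\cdot)$ have the same Betti curve, and Theorem~\ref{thm:main} applies.
\end{proof}

\subsection{Blur and contrast}
Smoothness and determinacy come for free if the image is blurred first.

\begin{corollary}
Fix a Gaussian blurring kernel and let $n\ge2$. Among stationary isotropic Gaussian fields on $\R^n$ with nonzero continuous covariance tending to zero, the law of a field is determined by the curve $\beta^L$ of its blurred version, for any one $L<\infty$. Among such fields with non-increasing covariance, it is determined by the Betti curve of the blurred version.
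\end{corollary}

\begin{proof}
Blurring keeps the mean and replaces $\mu$ by $e^{-a^2|\xi|^2}\mu$ for a known $a>0$. This operation is injective, and it produces a texture with analytic covariance. It also preserves monotonicity, because the convolution of two nonnegative radially non-increasing functions is radially non-increasing. Apply Theorem~\ref{thm:main}.
\end{proof}

The second statement covers the exponential and Mat\'ern covariances. The experiments in \cite{CL} use each image together with its complement. In the plane, this pair also reveals an unknown change of gray levels.

\begin{corollary}
Let $n=2$. Consider images $\phi\circ f$, where $\phi$ is an increasing homeomorphism of $\R$ and $f$ is a centered, monotone, determinate texture with $\lambda_0=1$. Within this class, the limiting normalized Betti curves of $\phi\circ f$ and of $-\phi\circ f$ determine $\phi$, and they determine the law of $f$ up to dilation.
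\end{corollary}

\begin{proof}
Put $v=\phi^{-1}(s)$. Since $-f$ has the law of $f$, the two curves take the values $\mathbf s\beta_f(v)$ and $\mathbf s\beta_f(-v)$ at the levels $s$ and $-s$. In the plane, $\beta_f(-v)-\beta_f(v)$ is a positive multiple of $ve^{-v^2/2}$ \cite{BMM}. We therefore know $s\mapsto Cve^{-v^2/2}$ for some $C>0$. The extreme values of this function determine $C$, and their locations determine $\phi(\pm1)$. On each of the three intervals cut out by $\pm1$, the map $v\mapsto ve^{-v^2/2}$ is injective. This determines $\phi$, and hence $\mathbf s\beta_f$. Apply Corollary~\ref{cor:normalized}.
\end{proof}

\subsection{Texture classification}
Consider finitely many monotone determinate textures with distinct laws. By Theorem~\ref{thm:main}, for each pair we can choose a level at which their Betti curves differ. Given one image on $I_R$, evaluate $R^{-n}$ times its Betti curve at these levels, and choose the texture with the nearest limiting vector. By Proposition~\ref{prop:limit}, the error probability tends to zero as $R\to\infty$. With a truncated Betti curve the same holds without monotonicity. In contrast, the limiting Euler characteristic curve is the same for all textures that share the mean, $\lambda_0$ and $\lambda_2$.

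\subsection{Limitations and Considerations}
Theorem~\ref{thm:main} is a uniqueness theorem for limiting curves. It gives no sample size, and it does not treat pixelation. The proof reads the moments from exponentially rare events, so it should not be used directly as an estimator. Isotropy is needed in our argument, since it gives $K_1-K_0$ a sign near the origin. For the untruncated Betti curve, both competing textures must be monotone. The lifespan curves of \cite{CL} are not covered.

\section{Generalization and Conclusion}\label{sec:conclusion}

A Betti curve forgets which birth goes with which death. For monotone determinate textures this loses nothing about the law of the field, and for arbitrary determinate textures one truncated Betti curve is enough. Several problems remain open.

\begin{questions}$\;$
\begin{itemize}
\item[Q1] Does the normalized lifespan curve determine a monotone determinate texture up to dilation? For the weight $d-b$, the analogue of $T_2^0$ does not disappear as $\eps\to0$, and its sign is opposite to that of $T_1$.
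\item[Q2] Can monotonicity be removed from (A2)? Without Lemma~\ref{lem:deep}, wide and deep components may dominate the right tail.
\item[Q3] Can two different textures with the same mean and the same even spectral moments have the same Betti curve?
\item[Q4] At what rate can $\lambda_{2k}$ be estimated from the Betti curve of one image of side $R$?
\end{itemize}
\end{questions}

\end{document}
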